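# A Complete Criterion for the Optimal Value Function of a Quadratic Program to Be Piecewise Linear-Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi(c,b)$ be the optimal value of the program $\min\{\frac12x^TDx+c^Tx: Ax\ge b\}$. Lee, Tam and Yen asked for which pairs $(D,A)$ this function is piecewise linear-quadratic in $(c,b)$. The question is answered for all pairs, with no assumption of convexity, boundedness or coercivity. It is reduced to the case where $A$ has full column rank and $D$ is copositive on $\{v:Av\ge0\}$. In that case the property is equivalent to two explicit finite families of algebraic conditions. It is also equivalent to the existence of finitely many directions, independent of $(c,b)$, along which one can test whether a regular Karush–Kuhn–Tucker point of a solvable program is a global solution. For rational data, deciding whether $\varphi$ is piecewise linear-quadratic with nonempty domain is coNP-complete, even if $A$ is the identity and $D$ has exactly one negative eigenvalue.

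**Mathematics Subject Classification:** 90C31; 90C20; 90C26; 90C60

**Key words:** Computational complexity, Global optimality condition, Linear perturbation, Nonconvex quadratic programming, Optimal value function, Piecewise linear-quadratic property

## 1. Introduction

Let $D$ be a symmetric $n\times n$ matrix and $A$ an $m\times n$ matrix. With each $w=(c,b)\in R^n\times R^m$ we associate the problem

$$\text{minimize } f(x,c):=\tfrac12x^TDx+c^Tx\quad\text{subject to } x\in\Delta(b):=\{x:Ax\ge b\}.\tag{1.1}$$

Its optimal value is denoted by $\varphi(w)$, and $W$ is the set where $\varphi$ is finite. A function is *piecewise linear-quadratic* (plq) if the set where it is finite is a finite union of closed convex polyhedra, on each of which it is a polynomial of degree at most two [11, 15].

If $D$ is positive semidefinite, then $\varphi$ is plq. In general, $\varphi$ is a minimum of finitely many quadratic functions with polyhedral domains [1, 10, 11]. This weaker representation has been used in the study of difference-convexity [13] and in two-stage optimization [3]. It allows curved boundaries between the pieces. Lee, Tam and Yen [11] showed that such boundaries occur, and they reported an earlier example of Klatte. Curved subdivisions also arise in computing conjugates of nonconvex bivariate functions [9], and criteria for a piecewise quadratic function to be plq are asked for in [2].

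The concluding section of [11] asks which conditions on $(D,A)$ make $\varphi$ plq. Our purpose is to give necessary and sufficient conditions for arbitrary $(D,A)$ and to determine the complexity of checking them.

Theorem 4.3 reduces the question to the case where $A$ has rank $n$ and $D$ is copositive on the recession cone of the constraints. Theorem 4.1 settles that case by two conditions. The first prescribes a normal form for $D$ on certain subspaces cut out by the rows of $A$. The second requires certain systems of linear inequalities to be solvable. The theorem also shows that $\varphi$ is plq exactly when, for $w\in W$, global optimality of a regular Karush–Kuhn–Tucker (KKT) point can be tested along finitely many fixed directions. Theorem 4.2 describes the polyhedral pieces. The criterion may involve exponentially many subspaces, and Theorem 5.1 shows that no polynomial-time criterion exists unless P = NP.

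Much of the difficulty comes from recession directions $v$ with $v^TDv=0$. In their presence the plq property need not pass to faces (Example 4.2). It can also hold when the convex envelope of the objective is nonsmooth (Remark 5.1).

Several tools are borrowed. Subtracting products of slacks is the basic device of [16]. Our passage from local to global optimality uses Newman's lemma [12] and is modelled on the two-face criterion for unique sinks in simple polytopes [7]. The truncation in Proposition 5.1 is familiar from copositivity testing [8]. The hardness reduction is in the spirit of [14].

Section 2 collects auxiliary facts, and Section 3 derives the normal forms. The criterion is proved in Section 4, and its complexity is determined in Section 5.

## 2. Auxiliary Results

Put $q(x)=\frac12x^TDx$ and $C=\{v:Av\ge0\}$. The rows $a_1,\dots,a_m$ of $A$ are regarded as linear forms, so $a_ka_l$ is a quadratic form. We write $I-i$ and $I+k$ for $I\setminus\{i\}$ and $I\cup\{k\}$. Minima of vectors are taken componentwise. For a set $E$ of row indices, let

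$$L_E=\ker A_E,\qquad F_E=\{x\in\Delta(b):A_Ex=b_E\}.$$

**LEMMA 2.1.**

(i) ([5]) *A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there.*

(ii) ([4]) *One has $w\in W$ if and only if $\Delta(b)\ne\emptyset$, $q\ge0$ on $C$, and $(Dz+c)^Tv\ge0$ for all $z\in\Delta(b)$ and all $v\in C$ with $q(v)=0$.*

(iii) ([10], Theorems 2 and 3) *The set $W$ is a finite union of polyhedral cones, and $\varphi$ is continuous on $W$.*

(iv) (see [11], Section 4) *If $D$ is positive semidefinite, then $\varphi$ is plq.*

Thus $W\ne\emptyset$ exactly when $q\ge0$ on $C$. Unless stated otherwise, we assume

$$\operatorname{rank}A=n\quad\text{and}\quad q\ge0\text{ on }C.\tag{S}$$

**DEFINITION 2.1.** A *zero* is a vector $v\in C\setminus\{0\}$ with $q(v)=0$. A *flat* is a subspace of the form $L_E$. A flat is *free* if it contains no zero, and *definite* if $q$ is positive definite on it. The *depth* of a flat $L$ is the least codimension in $L$ of a definite flat contained in $L$.

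The flat $\{0\}$ is definite, and definite flats are free. For a subspace $L$, let $\varphi_L$ be the optimal value function obtained by restricting (1.1) to $L$ and discarding the rows that vanish on $L$. The restriction to a flat again satisfies (S). Hence results stated for $R^n$ apply to every flat.

A zero $v$ minimizes $q$ on $C$, so

$$v^TD=\sum_{r:\,a_rv=0}\mu_ra_r\quad\text{with all }\mu_r\ge0.\tag{2.1}$$

Conversely, (2.1) implies $q(v)=0$. The zeros and the origin therefore form a finite union of polyhedral cones. Choose a finite set $Z$ of zeros that generates these cones. By (2.1) and linear programming duality, $\eta_v(w):=\min_{z\in\Delta(b)}(Dz+c)^Tv$ is finite and continuous on the set where $\Delta(b)\neq\emptyset$. Lemma 2.1(ii) gives

$$W=\{w:\Delta(b)\ne\emptyset,\ \eta_v(w)\ge0\ \ (\forall v\in Z)\}.\tag{2.2}$$

Call an index set $I$ *regular* if its rows are linearly independent and $L_I$ is definite. The system $A_Ix=b_I$, $Dx+c=A_I^T\lambda$ then has a unique solution $(x_I,\lambda)$. Put $s_r=a_rx_I-b_r$ and $s=(s_r)_{r\notin I}$. The map $w\mapsto(x_I,\lambda,s)$ is a linear bijection, which we use as a system of coordinates. We call $x_I(w)$ a *regular KKT point* if $\lambda\ge0$ and $s\ge0$.

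The function $\varphi_I(w):=f(x_I(w),c)$ is a quadratic form. Its gradient is $(x_I,\lambda)$, with $\lambda$ padded by zeros. Moreover,

$$f(x_I+y,c)-f(x_I,c)=\sum_{i\in I}\lambda_ia_iy+q(y),\tag{2.3}$$

and $x_I+y$ is feasible exactly when $y\in Y(s):=\{y:A_Iy\ge0,\ a_ry\ge-s_r\ (r\notin I)\}$. For $s>0$ and $i\in I$, define the *threshold*

$$\theta_i(s)=\sup\{-q(y)/a_iy:\ y\in Y(s)\cap L_{I-i},\ a_iy>0\}\in[0,+\infty].\tag{2.4}$$

By (2.3), $x_I$ minimizes $f$ on $F_{I-i}$ if and only if $\lambda_i\ge\theta_i(s)$. If $q\ge0$ on $L_{I-i}$, then $\theta_i=0$.

**LEMMA 2.2.** (i) *If $w\in W$ and $F_E\ne\emptyset$, then $f$ has a minimizer on $F_E$ whose active rows cut out a definite flat. Some solution of (1.1) is a regular KKT point.*

(ii) *For regular $I$ and $J$, the rank of $\varphi_I-\varphi_J$ is at least $|I\setminus J|+|J\setminus I|$.*

*Proof.* (i) Take a minimizer $x$ with a maximal active set. On the corresponding flat, the derivative of $f$ at $x$ vanishes and $q\ge0$. If $q(d)=0$ for some $d\ne0$ in this flat, then $f$ is constant on $x+Rd$. Since $Ad\ne0$, we could move along this line until another row becomes active, which is impossible. For the second assertion take $E=\emptyset$. Choose KKT multipliers supported on independent rows, and extend their support to a basis $I$ of the active rows.

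(ii) If the two gradients agree at $w$, then in the coordinates of $I$ we have $\lambda_i=0$ for $i\in I\setminus J$ and $s_r=0$ for $r\in J\setminus I$. These equations are independent. □

We say that $\psi$ is *plq over* a set $U$ if $U$ is covered by finitely many closed polyhedra $P$ such that $\psi$ is a polynomial of degree at most two on each $P\cap U$.

**LEMMA 2.3.** *Let $\psi$ be plq over an open convex set $U$, and let it agree at each point with one of finitely many distinct quadratic forms. Then finitely many hyperplanes cut $U$ into open chambers, on each of which $\psi$ equals a single one of these forms. The forms of two chambers with a common facet agree on that facet, and their difference has rank at most two.*

*Proof.* Use the hyperplanes defining the polyhedra. On the closure in $U$ of a chamber, $\psi$ is one polynomial. This polynomial is one of the given forms, since finitely many proper algebraic sets cannot cover an open set. A quadratic form that vanishes on an affine hyperplane has a linear factor, so its rank is at most two. □

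**LEMMA 2.4.** *Consider the condition*

$$F_E\ne\emptyset,\qquad (Dz+c)^Tv\ge0\ \text{ for all } z\in\Delta(b)\text{ and all zeros }v\in L_E.\tag{2.5}$$

(i) *If (2.5) holds, then for all large $T$,*

$$\min_{x\in\Delta(b)}\Big\{f(x,c)+T\sum_{r\in E}(a_rx-b_r)\Big\}=\min_{x\in F_E}f(x,c).\tag{2.6}$$

(ii) *Let $\varphi$ be plq, and let $E$ consist of all rows vanishing on a flat $L$. Then $\varphi_L$ is plq over the set of $w$ that satisfy $b_E=0$ and (2.5). In particular, $\varphi_L$ is plq if $L$ is free.*

*Proof.* (i) Put $u=(\sum_{r\in E}a_r^T,0)$. We have $\sum_{r\in E}a_rv>0$ for $v\in Z\setminus L_E$, so (2.2) gives $w+Tu\in W$ for large $T$. The left side of (2.6) is then finite, nondecreasing in $T$, and at most the right side.

By Lemma 2.2, one regular set $I$ supplies a solution for an unbounded set of values of $T$. The polynomial $\varphi_I(w+Tu)-T\sum_{r\in E}b_r$ is bounded on this set, hence constant. Its derivative is $\sum_{r\in E}(a_rx_I-b_r)$. These solutions therefore lie in $F_E$, and (2.6) follows.

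(ii) For the parameters in question, $\varphi_L(w)=\varphi(w+Tu)$ for large $T$. The ray $w+Tu$ eventually lies in a piece $P$ of $\varphi$ that has $u$ as a recession direction. So the polyhedra $P+Ru$, for such $P$, cover these parameters. Let $\psi$ be the polynomial of $P$. If $w\in P+Ru$, then $\psi(w+Tu)=\varphi_L(w)$ for all large $T$, and hence for $T=0$. □

## 3. Normal Forms on Free Flats

**DEFINITION 3.1.** A flat $L$ is *convexifiable* if there is an identity

$$q=p+\sum_t\gamma_t\,a_{k_t}a_{l_t}\quad\text{on }L,\qquad\gamma_t>0,\tag{3.1}$$

with a finite, possibly empty, sum, such that:

(a) $p$ is a positive semidefinite form on $L$ whose kernel $K$ satisfies $K\cap C=\{0\}$;

(b) each pair $(k_t,l_t)$ is *opposite*. This means that whenever a set of rows restricts to a basis of the dual space of $K$, at least one of $a_{k_t},a_{l_t}$ is, on $L$, a nonnegative combination of those rows.

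**LEMMA 3.1.** *If $L$ is convexifiable, then $L$ is free and $\varphi_L$ is plq.*

*Proof.* Take $L=R^n$. On $C\setminus\{0\}$ we have $q\ge p>0$, so $L$ is free. For feasible $b$, the function $\beta_r(b)=\min_{x\in\Delta(b)}a_rx$ is piecewise linear. Put

$$\hat f(x)=f(x,c)-\sum_t\gamma_t\big(a_{k_t}x-\beta_{k_t}(b)\big)\big(a_{l_t}x-\beta_{l_t}(b)\big).$$

Then $\hat f\le f$ on $\Delta(b)$, and $\hat f$ has quadratic part $p$.

Let $x\in\Delta(b)$. The function $\hat f$ is affine on the polytope $\Delta(b)\cap(x+K)$, so $\hat f(y)\le\hat f(x)$ at some vertex $y$ of this polytope. The rows active at $y$ contain a basis of the dual of $K$. Every nonnegative combination of them is minimized over $\Delta(b)$ at $y$. By (b), $\hat f(y)=f(y,c)$. Hence $\varphi(w)=\inf_{\Delta(b)}\hat f$, and Lemma 2.1(iv) applies on each polyhedron where all $\beta_r$ are linear. □

In the next three lemmas, $R^n$ is free. Then $W=\{w:\Delta(b)\ne\emptyset\}$.

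**LEMMA 3.2.** *Suppose that $R^n$ is free, $\varphi$ is plq, and $I$ is regular. For $s>0$, the point $x_I$ solves (1.1) if and only if $\lambda_i\ge\theta_i(s)$ for all $i\in I$. Each positive value $\theta_i(s)$ equals $\kappa s_k$ for some $k\notin I$ and some $\kappa$ in a finite set independent of $s$.*

*Proof.* Let $U=\{w:\lambda>0,\ s>0\}$ and $\Omega=\{w\in U:\varphi=\varphi_I\}$. Apply Lemma 2.3 with the forms $\varphi_J$. Suppose that a facet separates chambers with forms $\varphi_I$ and $\varphi_J$, where $J\ne I$.

On $U$ we have $\varphi_J>\varphi_I$ if $J\supset I$, and $\varphi_J<\varphi_I$ if $J\subset I$. Lemma 2.2(ii) therefore forces $J=I-i+k$. By (2.3), $\varphi_J-\varphi_I$ is a nonzero quadratic form in $\lambda_i$ and $s_k$ alone. Thus the facet lies in a hyperplane $\lambda_i=\kappa s_k$.

Remove these finitely many hyperplanes from $U$. In each remaining component, either all chambers have the form $\varphi_I$ or none does. The set $\Omega$ is closed in $U$. By (2.3) it is preserved by increasing $\lambda$ and decreasing $s$, so each of its points is a limit of interior points. Each component is consequently contained in $\Omega$ or disjoint from it.

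Fix $s>0$, and let $\Lambda$ be the set of $\lambda$ for which $x_I$ is a solution. By (2.3), $\Lambda$ is a closed convex subset of the nonnegative orthant, preserved by increasing $\lambda$. It is nonempty by Lemma 2.4(i) with $E=I$. By the preceding paragraph, it is a polyhedron whose facets lie in hyperplanes $\lambda_i=0$ or $\lambda_i=\kappa s_k$. Hence $\Lambda=\prod_i[t_i,+\infty)$.

Clearly $t_i\ge\theta_i(s)$. Lemma 2.4(i), applied with $E=I-i$ and $\lambda_i=\theta_i(s)$, gives the reverse inequality. □

**LEMMA 3.3.** *Suppose that $R^n$ is free of depth one, $\varphi$ is plq, and $\{i\}$ is regular. Then there are a vector $d$ and a linear form $\ell$, with $a_id=1$ and $\ell d=-1$, such that*

$$q=p+\nu\,a_i\ell,\qquad\nu=-q(d)\ge0,\tag{3.2}$$

*where $p$ is positive semidefinite with kernel $Rd$. If $\nu>0$, then*

$$a_r=(a_rd)\,a_i\ \text{ when }a_rd>0,\qquad a_r=|a_rd|\,\ell\ \text{ when }a_rd<0.\tag{3.3}$$

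*Consequently $R^n$ is convexifiable, and*

$$\theta_i(s)=\nu\tau(s),\qquad\tau(s):=\min\{s_r/|a_rd|:a_rd<0\}.\tag{3.4}$$

*Proof.* If $q$ is positive semidefinite, take $p=q$. Its kernel is a line, which meets $C$ only at the origin because $R^n$ is free.

Suppose now that $q$ is not positive semidefinite. It is then nonsingular, being positive definite on $\ker a_i$. Call $(k,\kappa)$ a *contact* if $\kappa>0$ and $q-\kappa a_ia_k$ is positive semidefinite with kernel $Rd$, where $a_id=1$ and $a_kd<0$. There are finitely many contacts, since the determinant of this form is a nonzero polynomial in $\kappa$. For a contact, put

$$y(s)=s_kd/|a_kd|,\qquad S=\{s>0:y(s)\in Y(s)\}.$$

The set $S$ is closed in the open orthant. It is nonempty, as one sees by taking $s_k$ small.

We first show that the sets $S$ cover the open orthant. The function $\theta_i$ is positive, finite, monotone and positively homogeneous, hence continuous. By Lemma 3.2, each $s$ in a dense set has a neighborhood on which $\theta_i$ is given by a single formula $\kappa s_k$. Fix such an $s$.

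The supremum (2.4) is attained at some $y$. Indeed, $\{y\in Y(s):q(y)\le0\}$ is compact by freeness, and $-q\le\alpha a_i^2$ for some constant $\alpha$. With $p=q-\kappa a_ia_k$, consider

$$\psi(z):=\kappa s_ka_iz+q(z)=p(z)+\kappa(a_iz)(a_kz+s_k).\tag{3.5}$$

This function vanishes at $y$. It stays nonnegative on $Y(s)$ when the $s_r$ with $r\ne k$ are slightly increased. Thus $y$ is a local minimizer of $\psi$ on the half-space $a_kz\ge-s_k$. As $q$ is not positive semidefinite, $a_ky=-s_k$. On this hyperplane $\psi=p$, so homogeneity gives $p\ge0=p(y)$ in a full neighborhood of $y$. Hence $p$ is positive semidefinite. Its kernel is $Ry$, because $p=q$ on $\ker a_i$. So $(k,\kappa)$ is a contact and $s\in S$. Being closed and finite in number, the sets $S$ cover the open orthant.

For any contact and any $s\in S$, formula (3.5) shows that $\theta_i(s)=\kappa s_k$ and that $y(s)$ is the only maximizer in (2.4). The derivative of $\psi$ at $y(s)$ is $\kappa(a_iy(s))a_k$. Two contacts whose sets intersect therefore have the same $d$ and the same form $\kappa a_k$. By connectedness, this is true of all contacts.

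If $a_rd<0$, take $s_r$ very small and the other slacks equal to one. This $s$ can belong only to a contact with $k=r$. This proves (3.2), (3.4) and the second half of (3.3). The set $\{k\}$ is also regular, and it has the contact $(i,\kappa)$, whose direction is a positive multiple of $-d$. Applying the same result to it gives the first half of (3.3). □

Let $I$ be regular and $i\in I$. If $L_{I-i}$ is free, not definite, and has a plq value function, we denote by $d_i,\nu_i,\ell_i,\tau_i$ the objects that Lemma 3.3 supplies on this flat.

**LEMMA 3.4.** *Suppose that $R^n$ is free of depth two, $\varphi$ is plq, and $I=\{i,j\}$ is regular. Then $R^n$ is convexifiable with at most three products in (3.1). One can take for $p$ the form with kernel $K=\operatorname{span}\{d_i,d_j\}$ that agrees with $q$ on $L_I$.*

*Proof.* By Lemma 2.4(ii), every regular pair $J$ has two directions $d_k$, $k\in J$.

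*Step 1.* Suppose that $x_J(w)$ is a solution with $s>0$. Call $k\in J$ *tight* if $\lambda_k=\theta_k(s)$. We claim that every solution $y$ lies in $x_J+\operatorname{span}\{d_k:k\text{ tight}\}$.

We have
$$\lambda_k-\theta_k=(Dx_J+c)^Td_k-\nu_k\tau_k.$$
If $x_J$ moves by $z\in L_J$ while $b$ is fixed, then by (3.2) and (3.3) both $x_J^TDd_k$ and $\nu_k\tau_k$ change by $\nu_k\ell_kz$. Hence replacing $c$ by $c+\varepsilon u$ changes $\lambda_k-\theta_k$ by $\varepsilon u^Td_k$.

Let $u$ be orthogonal to the tight directions. For small $|\varepsilon|$, Lemma 3.2 gives
$$\varphi_J(c+\varepsilon u,b)=\varphi(c+\varepsilon u,b)\le\varphi(w)+\varepsilon u^Ty.$$
Differentiating at $\varepsilon=0$ yields $u^Tx_J=u^Ty$, as claimed.

*Step 2.* Call a regular pair *good* if its directions span $K$. For a good pair $J$, choose $s>0$ so that exactly two rows are active at each vertex of $\Pi=Y(s)\cap K$. Almost every $s>0$ has this property. Set $x_J=0$ and $\lambda=\theta(s)$. The points $0$ and $\tau_kd_k$, $k\in J$, are solutions. By Step 1, the affine hull of the solution set is $K$.

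Suppose that a vertex of $\Pi$ is a solution and has a regular active pair. By Step 1, this pair is good and both its indices are tight. The two edges at the vertex are therefore bounded and end at solutions. By (3.2) and (3.3), the active pairs at these endpoints are regular. Going around $\Pi$, we conclude that:

- $\Pi$ is bounded, so $K\cap C=\{0\}$;
- every vertex of $\Pi$ has a good active pair;
- $q$ agrees with one affine function at all vertices of $\Pi$.

If $\{r,k\}$ is good and $a_ld_k<0$, taking $s_l$ small shows that $\{r,l\}$ is good. Two such exchanges handle the case $a_ld_k>0$. By basis exchange, every pair of rows independent on $K$ is good.

*Step 3.* Put $g=q-p$. For a row $r$ not vanishing on $K$, let $e_r$ span $K\cap\ker a_r$. Suppose that $g=0$ on $L_{\{r,k\}}$ for a good pair $\{r,k\}$. Then on $\ker a_r$ the form $p$ equals the semidefinite form in (3.2), since they agree on $L_{\{r,k\}}$ and are both invariant along $e_r$. By (3.3), $g=0$ on $L_{\{r,l\}}$ for every good pair $\{r,l\}$. Starting from $I$, we obtain the following for every row $r$ not vanishing on $K$.

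($*$) If $a_k$ and $a_l$ have opposite signs at $e_r$, then $g=\gamma a_ka_l$ on $\ker a_r$ for some $\gamma\ge0$. Here $\gamma>0$ exactly when $q(e_r)<0$. In that case every row not vanishing at $e_r$ is, on $\ker a_r$, a positive multiple of $a_k$ or $a_l$.

Renumber the rows so that $1,\dots,h$ represent, in cyclic order, the distinct directions of the nonzero restrictions of rows to $K$. Since $K\cap C=\{0\}$, we have $h\ge3$, and rows $r-1$ and $r+1$ have opposite signs at $e_r$ (indices modulo $h$). Let $\gamma_r$ be their coefficient in ($*$). Every $h$-gon with these inner normals is a translate of a polygon $\Pi$ from Step 2. So $q$ agrees with an affine function at its vertices.

If $h\ge5$, a vertex can slide along an incident edge while the preceding three vertices stay fixed. Those three determine the affine function, so $q(e_r)=0$ for all $r$. Then $g$ vanishes on at least three distinct hyperplanes, and $g=0$.

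If $h=3$, then $g=\gamma_1a_2a_3+\gamma_2a_1a_3+\gamma_3a_1a_2$, because the two sides agree on three distinct hyperplanes.

If $h=4$, the quadratic polynomials vanishing at the four vertices are spanned by the two products of equations of opposite sides. Hence $g=\gamma a_1a_3+\gamma'a_2a_4$ on $K$. Evaluation at the $e_r$ gives $\gamma=\gamma_2=\gamma_4$ and $\gamma'=\gamma_1=\gamma_3$. On $R^n$, the difference of the two sides vanishes on $\ker a_1$ and $\ker a_2$, so it is a multiple of $a_1a_2$. It vanishes on $K$, so it is zero.

*Step 4.* It remains to show that $(r-1,r+1)$ is opposite when $\gamma_r>0$. A row having on $K$ the direction of $a_{r\pm1}$ is a positive multiple of $a_{r\pm1}$ on $K$ and, by ($*$), on $\ker a_r$. The two factors agree at $e_r$, so the row is such a multiple on $R^n$.

Now let $t,t'$ be rows independent on $K$, neither of this kind. Then $h=4$, and they have the directions of $r$ and $r+2$, say in this order. Applying ($*$) to $t$ gives $a_{t'}=\alpha a_k+\beta a_t$ with $\alpha>0$ and $k=r\pm1$. The direction of $t'$ is not in the angle spanned by the adjacent directions of $k$ and $t$. Thus $\beta<0$, and $a_k$ is a positive combination of $a_t$ and $a_{t'}$. □

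## 4. Characterization of the Piecewise Linear-quadratic Property

A nonzero vector spanning a one-dimensional flat will be called an *edge direction*.

**THEOREM 4.1.** *Under (S), the following assertions are equivalent.*

(i) *The function $\varphi$ is plq.*

(ii) *The pair $(D,A)$ satisfies both of the following conditions.*

**(A)** *Every free flat of depth at most two is convexifiable.*

**(B)** *Let $d,d'$ be edge directions in a common two-dimensional flat, with $q(d)<0$ and $q(d')<0$, such that $v=d+d'$ is a zero. Then some $z\in R^n$ satisfies*

$$Az\ge\min\{0,Ad\},\qquad v^TDz\le q(d).\tag{4.1}$$

(iii) *There is a finite set $G\subset R^n$ with the following property. For every $w\in W$, a regular KKT point $x$ solves (1.1) whenever it minimizes $f$ on $\Delta(b)\cap(x+Rg)$ for each $g\in G$.*

The next lemma controls what happens when releasing two constraints exposes a zero.

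**LEMMA 4.1.** *Assume (A) and (B). Let $w\in W$, and let $I$ be regular with $s>0$. Let $i,j\in I$ be such that $L_{I-i}$ and $L_{I-j}$ are free but $L_{I-i-j}$ is not. Then $\lambda_i\ge\theta_i(s)$ or $\lambda_j\ge\theta_j(s)$.*

*Proof.* Take a zero $v\in L_{I-i-j}$. Both $a_iv$ and $a_jv$ are positive, and we rescale these two rows so that both equal one. Put $e(z)=v^TDz$. Call $z$ *permitted* if $a_rz\ge-s_r$ for all $r$ with $a_rv=0$, where $s_r=0$ for $r\in I$.

If $z$ is permitted, then $x_I+z+Tv$ is feasible for large $T$. Since $e(v)=0$, Lemma 2.1(ii) gives $\lambda_i+\lambda_j+e(z)\ge0$. It is therefore enough to find a permitted $z$ with

$$e(z)\le-\theta_i-\theta_j.\tag{4.2}$$

If $q\ge0$ on both free flats, take $z=0$. Otherwise we may assume that $q$ is negative somewhere on $L_{I-i}$. By (A) and Lemma 3.1, Lemma 3.3 applies. Write $d,\nu,\ell,\tau$ for the objects belonging to $i$. Then

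$$v-d\in L_{I-j},\qquad a_j(v-d)=1,\qquad e(d)=-\nu-q(v-d).$$

If $q\ge0$ on $L_{I-j}$, take $z=\tau d$.

In the remaining case, write $d',\nu',\ell',\tau'$ for the objects belonging to $j$. We have $\nu,\nu'>0$ and $v-d-d'\in L_I$. From (3.2),

$$e(d)\le-\nu-\nu'\ell'(v-d).\tag{4.3}$$

By (3.3), a row not vanishing on $L_I$ is nonpositive at $d$ and at $d'$. Hence, if $\ell'$ does not vanish on $L_I$, any row with $a_rd'<0$ gives

$$\ell'(v-d)=\frac{a_rv-a_rd}{|a_rd'|}\ge\frac{|a_rd|}{|a_rd'|}\ge0.\tag{4.4}$$

If $\ell'$ vanishes on $L_I$, then $\ell'=-a_j$ on $L_{I-j}$. In that case $\ell'(v-d)=-1$, and every row not vanishing on $L_I$ vanishes at $d'$. All these statements also hold with $i$ and $j$ interchanged. There are three cases.

(c1) *Neither $\ell$ nor $\ell'$ vanishes on $L_I$.* Then $e(d)\le-\nu$ and $e(d')\le-\nu'$. If no row is negative at both $d$ and $d'$, take $z=\tau d+\tau'd'$. If row $r$ is negative at both, assume by symmetry that $\tau|a_rd|\ge\tau'|a_rd'|$. Then $z=\tau d$ satisfies (4.2), by (4.3) and (4.4).

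(c2) *Exactly one of them, say $\ell'$, vanishes on $L_I$.* Then $e(d)\le\nu'-\nu$ and $e(d')\le-\nu'$. So $z=\tau(d+d')+\tau'd'$ satisfies (4.2). For a row not vanishing on $L_I$, we have $a_rz=\tau a_rd\ge-s_r$. For a row vanishing on $L_I$ and at $v$, we have $a_rz=\tau'a_rd'\ge-s_r$. Thus $z$ is permitted.

(c3) *Both vanish on $L_I$.* Every row vanishes on $L_I$ or on $M=\operatorname{span}\{d,d'\}$. Hence both $d+d'$ and $v_0=v-d-d'$ lie in $C$. By (3.2), $M$ is $D$-orthogonal to $L_I$. So $0=q(v)=q(d+d')+q(v_0)$, which forces $v_0=0$.

Inside $L_{I-i-j}=M\oplus L_I$, the rows not vanishing on $L_I$ cut out $M$. Thus $M$ is a flat, and $d,d'$ are edge directions in it. Let $z_0$ solve (4.1), and put $z=(\tau+\tau')z_0+\tau'd'$. If $a_rv=0$, then
$$a_rz\ge\min\{\tau a_rd,\ \tau'a_rd'\}\ge-s_r.$$
Finally, $e(d')=\nu-\nu'$ and $e(z_0)\le-\nu$ give (4.2). □

*Proof of Theorem 4.1.* (i) ⇒ (ii). Condition (A) follows from Lemmas 2.4(ii), 3.3 and 3.4, since definite flats are trivially convexifiable.

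Suppose that (B) fails for $d,d',v$ in a two-dimensional flat $M$. Put $\nu=-q(d)$, $\nu'=-q(d')$ and $e(z)=v^TDz$. Then $e(d')=\nu-\nu'$. By (2.1),
$$\omega=\min\{e(z):a_rz\ge\min\{0,a_rd\}\text{ whenever }a_rv=0\}$$
is finite. The other inequalities in $Az\ge\min\{0,Ad\}$ can be met by adding a multiple of $v$. The failure of (4.1) therefore means that $\omega>-\nu$.

For $\tau,\tau',\delta,\delta'>0$, set $b=\min\{0,\tau Ad,\tau'Ad'\}$. Choose $c$, depending linearly on the four parameters, so that
$$c^Td=\tau\nu-\delta,\qquad c^Td'=\tau'\nu'-\delta'.$$
If $z\in\Delta(b)$, then $(z-\tau'd')/(\tau+\tau')$ is feasible in the definition of $\omega$. Hence, for small $\delta,\delta'$,

$$(Dz+c)^Tv\ge(\tau+\tau')(\omega+\nu)-\delta-\delta'>0\qquad(\forall z\in\Delta(b)).\tag{4.5}$$

The rows cutting out $Rd$ and $Rd'$ in $M$ are positive at $v$. So $C\cap M$ lies in the cone spanned by $d,d'$, and it contains neither of these vectors. No zero is interior to $C\cap M$ in $M$, since $q$ is not positive semidefinite on $M$. Thus either $C\cap M=R_+v$ or, after interchanging the primed and unprimed data if necessary, $C\cap M$ is spanned by $v$ and $u=d'+\rho v$ with $\rho>0$. In both cases,
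$$\Delta(b)\cap M=\operatorname{conv}\{0,\tau d,\tau'd'\}+(C\cap M).$$
Indeed, $b_r$ is the minimum of $a_r$ on the right side, and each edge of that set has a row as an inner normal.

When $u$ is present, $0\le q(u)=-\nu'+\rho(\nu-\nu')$ gives $\rho\nu>\nu'$. For small $\delta,\delta'$ it follows that

$$(\tau'Dd'+c)^Tu=\rho(\tau+\tau')\nu-\tau'\nu'-\delta'-\rho(\delta+\delta')>0.\tag{4.6}$$

Every row vanishing at $u$ is active at $\tau'd'$. So if $u$ is a zero, then (2.1) and (4.6) give $(Dz+c)^Tu>0$ on $\Delta(b)$. Together with (4.5), this verifies (2.5) for $M$.

On $\Delta(b)\cap M$, the function $f$ increases along $v$. By (4.6) it increases on the ray $\tau'd'+R_+u$, when $u$ is present. It is concave on the two bounded edges. Its minimum is therefore attained at a vertex, and
$$\varphi_M(w)=\min\{-\tau\delta,\ -\tau'\delta'\}.$$
Choose a small ball of parameters on which this formula holds, $b$ is linear, and $\tau\delta-\tau'\delta'$ changes sign. By Lemmas 2.4(ii) and 2.3, the form $\tau\delta-\tau'\delta'$ has rank at most two. Its rank is four, a contradiction.

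(ii) ⇒ (iii). Call $w$ *generic* if all slacks $s_r$, $r\notin I$, of all regular sets $I$ are nonzero and the values $\varphi_I(w)$ are distinct. Such $w$ are dense in $R^n\times R^m$.

Fix a generic $w\in W$. Every basis of rows is regular, so $\Delta(b)$ is a simple polyhedron. Call a regular set with $s>0$ a *node*. If $F_E\ne\emptyset$, then by Lemma 2.2(i) exactly one node $J(E)\supset E$ gives a minimizer of $f$ on $F_E$.

Draw an arc from a node $I$ to $J(I-i)$ whenever $L_{I-i}$ is free and $\lambda_i<\theta_i(s)$. The objective strictly decreases along arcs, so the graph is acyclic. It has the following property.

($**$) If $L_E$ is free of depth at most two, then every node containing $E$ has a directed path to $J(E)$.

Indeed, $\varphi_{L_E}$ is plq by (A) and Lemma 3.1. By Lemma 3.2 on $L_E$, every node $I\supset E$ other than $J(E)$ has an arc with $i\in I\setminus E$. This arc ends at a node containing $E$.

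Suppose that a node $I$ has arcs for two indices $i$ and $j$. By Lemma 4.1, $L_{I-i-j}$ is free, and its depth is at most two. By ($**$), both successors lead to $J(I-i-j)$. Newman's lemma [12] states that if any two successors of a node in a finite acyclic graph have a common descendant, then each node leads to exactly one sink.

This sink is the same for all nodes. By ($**$), the basis of any vertex of $F_I$ leads to the node $I$. The flat of a bounded edge of $\Delta(b)$ is free of depth at most one, so the bases of its two endpoints lead to a common node. The vertices of $\Delta(b)$ are connected by bounded edges. There is thus only one sink, which must be $J(\emptyset)$.

For regular $I$, $i\in I$ and $s\ge0$, define

$$\bar\theta_i(s)=\begin{cases}\nu_i\tau_i(s)&\text{if }L_{I-i}\text{ is free and not definite},\\0&\text{otherwise.}\end{cases}\tag{4.7}$$

Let $w\in W$ now be arbitrary, with $s\ge0$ and $\lambda_i\ge\bar\theta_i(s)$ for all $i\in I$. Add $\varepsilon>0$ to every $\lambda_i$. Since $L_I$ contains no zero, all $\eta_v$ in (2.2) become positive. A further small perturbation gives a generic point of $W$ with $s>0$ and $\lambda_i>\bar\theta_i(s)$. There $I$ is a sink, so $\varphi=\varphi_I$. By continuity, $\varphi(w)=\varphi_I(w)$.

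Let $G$ consist of all the directions $d_i$ occurring in (4.7). If a regular KKT point is not improved by the feasible step $\tau_id_i$, then $\lambda_i\ge\nu_i\tau_i$. This proves (iii).

(iii) ⇒ (i). We may assume that $G=-G$. By (2.3), a step from a regular KKT point $x_I$ in direction $g$ can improve $f$ only if $A_Ig\ge0$ and $q(g)<0$. In that case $g\notin C$, and no such step improves $f$ exactly when
$$\lambda^TA_Ig+q(g)\min\{s_r/|a_rg|:a_rg<0\}\ge0.$$
By Lemma 2.1(iii), the points $w\in W$ at which $x_I$ is a regular KKT point passing all these tests form a finite union of polyhedra. On this set $\varphi=\varphi_I$. These sets cover $W$ by Lemma 2.2(i). □

The argument also identifies the pieces of $\varphi$.

**THEOREM 4.2.** *Assume (S), and let $\varphi$ be plq. For $w\in W$, a regular KKT point $x_I(w)$ is a global solution if and only if $\lambda_i\ge\bar\theta_i(s)$ for all $i\in I$. The sets*
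$$R_I=\{w\in W:s\ge0,\ \lambda_i\ge\bar\theta_i(s)\ (\forall i\in I)\},\qquad I\text{ regular},$$
*are finite unions of polyhedra, they cover $W$, and $\varphi=\varphi_I$ on $R_I$.*

We now drop assumption (S). If $q$ is negative somewhere on $C$, then $W$ is empty. Otherwise $K_0=\{v\in\ker A:q(v)=0\}$ is a subspace, and $\ker A=K_0\oplus K_1$ with $q$ positive definite on $K_1$.

Call a possibly empty index set $E$ *admissible* if

- $\sum_{r\in E}\mu_ra_r=0$ for some positive numbers $\mu_r$, and
- $v^TDx=0$ for all $v\in K_0$ and $x\in L_E$.

For such $E$, let $X_E$ be a complement of $K_0$ in the $D$-orthogonal complement of $K_1$ in $L_E$. Then $L_E=\ker A\oplus X_E$, and this sum is $D$-orthogonal. The problem restricted to $X_E$ satisfies (S).

**THEOREM 4.3.** *Let $A$ be arbitrary and $W\ne\emptyset$. Then $\varphi$ is plq if and only if, for every admissible $E$, the problem restricted to $X_E$ satisfies (A) and (B).*

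*Proof.* Let $E$ be admissible, $b_E=0$ and $c\perp\ker A$. Then $\Delta(b)\subset L_E$, and $f(x+k,c)=f(x,c)+q(k)$ for $x\in X_E$ and $k\in\ker A$. Hence $\varphi(c,b)=\varphi_{X_E}(c,b)$ if $b_r\le0$ for all rows vanishing on $X_E$, and $\varphi(c,b)=+\infty$ otherwise. Necessity follows from Theorem 4.1.

For sufficiency, let $V_E$ be the subspace of those $w$ for which some $x^0$ satisfies $A_Ex^0=b_E$ and $Dx^0+c\perp\ker A$. Choose $x^0$ linearly in $w\in V_E$. Then
$$\varphi(w)=f(x^0,c)+\varphi(Dx^0+c,\ b-Ax^0).$$
By the preceding paragraph and Theorem 4.1, the restriction of $\varphi$ to $V_E$ is plq.

It remains to see that these subspaces cover $W$. Given $w\in W$, let $E$ consist of the rows active on all of $\Delta(b)$. By Farkas' lemma, $E$ satisfies the first admissibility requirement. The affine hull of $\Delta(b)$ is $\{z:A_Ez=b_E\}$. Lemma 2.1(ii), applied to $\pm v$, gives $(Dz+c)^Tv=0$ on this affine hull for every $v\in K_0$. So $E$ is admissible. Adding a suitable element of $K_1$ to a feasible point produces $x^0$. □

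**EXAMPLE 4.1.** In Klatte's example [11], $q=x_1x_2$ and the rows are $\pm x_1,\pm x_2$. The plane is free of depth two. If $\varphi$ were plq, Lemma 3.4 would give (3.1) with $p=0$. The only products of opposite pairs are then $-x_1^2$ and $-x_2^2$, so this is impossible.

**EXAMPLE 4.2.** Let $q=x_1x_2+x_1x_3+x_2x_3$, with rows
$$a_1=x_1,\quad a_2=x_2,\quad a_3=x_3,\quad a_4=-x_1-x_2,\quad a_5=x_1+2x_2+x_3.$$
The cone $C$ is spanned by the zero $v=(0,0,1)$. Free lines are always convexifiable, and the free planes are $\ker a_3$ and $\ker a_5$.

On $\ker a_3$ we have $q=a_1a_2$ and $a_2=a_4+a_5$. On $\ker a_5$ we have $q=a_2a_3+a_1a_4$, $a_3=a_1+2a_4$ and $a_4=a_2+a_3$. Both planes are thus convexifiable with $p=0$, and (A) holds.

Up to scaling and order, (B) concerns only $d=(-1,1,0)$ and $d'=(1,-1,1)$ in $M=\ker a_4$. The vectors $(-1,0,1)$ and $(0,-1,2)$ solve (4.1) for $d$ and $d'$, respectively. Therefore $\varphi$ is plq.

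The problem restricted to $M$ satisfies (A). It violates (B), because $v^TDz=0$ on $M$. So $\varphi_M$ is not plq, and (B) cannot be omitted from Theorem 4.1.

## 5. Computational Complexity

The criterion is especially simple on the orthant. Write $D_S$ for the principal submatrix with index set $S$. It is *strictly copositive* if $v^TD_Sv>0$ for all nonzero $v\ge0$.

**PROPOSITION 5.1.** *Let $A$ be the identity and let $q\ge0$ on $R^n_+$. Put $\widehat D_{kl}=\min\{D_{kl},\sqrt{D_{kk}D_{ll}}\}$. Then $\varphi$ is plq if and only if $\widehat D_S$ is positive semidefinite whenever $D_S$ is strictly copositive.*

*Proof.* The flats are the coordinate subspaces $R^S$, and $R^S$ is free exactly when $D_S$ is strictly copositive. Condition (B) is vacuous. We claim that a free $R^S$ is convexifiable if and only if $\widehat D_S$ is positive semidefinite.

Suppose that $\widehat D_S$ is positive semidefinite, and take it as the matrix of $p$. If $D_{kl}>\widehat D_{kl}$, then $K$ contains a vector supported on $\{k,l\}$ with entries of opposite signs. So every basis in Definition 3.1(b) contains $k$ or $l$. By moving along such a vector, we see that a nonzero element of $K\cap C$ with minimal support contains no such pair in its support. It would thus be a zero. Hence $K\cap C=\{0\}$.

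Conversely, let (3.1) hold on $R^S$, and let $P$ be the matrix of $p$. If $x_kx_l$ occurs in the sum, then the other coordinates do not span the dual of $K$. So $K$ contains a nonzero vector supported in $\{k,l\}$. Since $K\cap C=\{0\}$, we have $k\ne l$ and the two entries have opposite signs. Thus $P$ and $D_S$ have the same diagonal, and $P_{kl}=\sqrt{D_{kk}D_{ll}}$. All other entries satisfy $D_{kl}=P_{kl}\le\sqrt{D_{kk}D_{ll}}$. So $P=\widehat D_S$, which proves the claim.

It remains to remove the restriction on depth in (A). Let $R^S$ be a minimal free flat for which $\widehat D_S$ is not positive semidefinite. This matrix is nonsingular, since a kernel vector would allow a coordinate to be eliminated. Deleting one index gives a positive semidefinite matrix of rank at least $|S|-2$. It contains a positive definite principal submatrix of order $|S|-2$, on which $\widehat D=D$. Hence $R^S$ has depth at most two and violates (A). □

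**LEMMA 5.1.** *Given rational $D,A$, a flat $L$, and a definite subflat of codimension at most two, one can decide in polynomial time whether $L$ is convexifiable.*

*Proof.* The depth is found by testing $L$ and the flats $L\cap\ker a_r$ for definiteness. Depth zero is trivial. By Lemma 3.1, it suffices to search for the representations supplied by Lemmas 3.3 and 3.4.

In depth one, either $p=q$, or $q$ is nonsingular on $L$ and $p=q-\gamma a_ka_l$ is singular. For each $(k,l)$, the determinant is a nonzero polynomial of degree at most two in $\gamma$. This gives $O(m^2)$ candidates for $p$ and $d$, each over a number field of degree at most two.

In depth two, the candidates for $d_i$ and $d_j$ give polynomially many candidates for $K$ and $p$, each over a field of degree at most four. Try all linearly independent families of at most three products, and solve (3.1) for the coefficients. Since $\dim K\le2$, Definition 3.1 can be checked by inspecting rows and pairs of rows. □

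**THEOREM 5.1.** *For rational $D$ and $A$ of arbitrary rank, deciding whether $W\ne\emptyset$ and $\varphi$ is plq is coNP-complete. It remains so when $A$ is the identity and $D$ has exactly one negative eigenvalue and is given as the sum of a positive semidefinite matrix and a nonnegative matrix.*

*Proof.* We first describe certificates for a negative answer. If $q$ is negative somewhere on $C$, a rational witness of polynomial size exists [17]. In checking any other certificate we may assume $q\ge0$ on $C$, since otherwise the answer is negative anyway. An admissible set $E$ can be verified, and $X_E$ computed, in polynomial time. By Theorem 4.3, it remains to certify a failure of (A) or (B) under (S).

In (B), $v$ spans an extreme ray of $C\cap M$, where $M$ is the two-dimensional flat. So $v$ is also an edge direction, and $d,d',v$ can be scaled to rational vectors of polynomial size. Unsolvability of (4.1) is checked by linear programming.

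If (A) fails, present a minimal violating flat $L$ together with a definite subflat of codimension at most two. Using Lemma 5.1, verify that:

- $L$ is not convexifiable;
- $q$ is not positive semidefinite on $L$;
- every proper subflat of the form $L\cap\ker a_r$ is convexifiable.

A minimal violating flat passes these tests. Conversely, the tests imply that $L$ is free. Indeed, by Lemma 3.1 a zero in $L$ would lie in none of the proper subflats. It would be a local minimizer of $q$ on $L$, contrary to the second test. The problem is therefore in coNP.

For hardness, take a simple graph on $N$ vertices with Laplacian $H$, and an integer $\gamma\ge0$. Deciding whether every cut has at most $\gamma$ edges is coNP-complete [6]. Put $Q=(\mathrm{Id}+H)^{-1}$ and $\kappa=N+4\gamma$. Define $D$ on $R^N\times R^N\times R$ by

$$2q(x,x',y)=(x-x')^TQ(x-x')+2y\sum_{k=1}^N(x_k+x'_k)+\kappa y^2.\tag{5.1}$$

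This matrix is positive semidefinite plus nonnegative. The form is nonnegative when $y=0$, and negative for $x=x'>0$ and small $y<0$. So $D$ has exactly one negative eigenvalue. Since $Q_{kk}\ge1/(1+H_{kk})\ge1/N$, we have $\kappa Q_{kk}\ge1$, and therefore $\widehat D=D$.

The zeros are the nonzero vectors with $x=x'\ge0$ and $y=0$. A maximal free flat contains the coordinate $y$ and exactly one of $x_k,x'_k$ for each $k$. Encode this choice by $\sigma\in\{\pm1\}^N$, and put $t=x-x'$. On this flat, (5.1) becomes

$$t^TQt+2y\,\sigma^Tt+\kappa y^2.\tag{5.2}$$

This form is positive semidefinite exactly when $\kappa\ge\sigma^TQ^{-1}\sigma=N+4\operatorname{cut}(\sigma)$. By Proposition 5.1, $\varphi$ is plq if and only if every cut has at most $\gamma$ edges. □

**REMARK 5.1.** When (5.1) gives a plq value function, the closed convex envelope of $q$ on the orthant is the nonsmooth function $\frac12(t^TQt+2y\|t\|_1+\kappa y^2)$. This function is convex, being half the maximum of the forms (5.2). It is at most $q$, with equality where all $x_kx'_k=0$. Any closed convex minorant of $q$ is nonpositive on each ray of zeros, hence nonincreasing in those directions, and so cannot exceed it.

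## 6. Concluding Remarks

Theorems 4.1 and 4.3 answer the question of [11] for every pair $(D,A)$, and Theorem 5.1 determines its complexity. Under (S), a polyhedral description of $\varphi$ exists exactly when finitely many fixed line searches decide the global optimality of regular KKT points of solvable programs.

Three questions are not settled here. The hardness proof uses zeros, so recognition may be easier when the feasible sets are bounded. Theorem 4.2 provides an optimality test, but it does not provide a polynomial-time method for finding a solution. Finally, the criterion concerns joint perturbation of $c$ and $b$. It is sufficient for the plq property when one of them is fixed, but we do not characterize that weaker property.
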